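\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\iv}[1]{\langle #1\rangle}
\newcommand{\fIO}{\textnormal{$f$-\textsc{Interval Ordering}}}
\newcommand{\MT}{\textnormal{\textsc{Minimum Triangle}}}
\DeclareMathOperator{\opt}{opt}

\title{Faster Algorithms and Lower Bounds\\ for the Interval Ordering Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the interval ordering problem, $n$ intervals are processed one after another, and each pays $f(x)$, where $x$ is the length of its part that is still uncovered. The goal is an order of minimum total cost. We count arithmetic operations and evaluations of $f$ at unit cost.
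For arbitrary $f$, we improve the $O(n^3 2^n)$ time bound of Pawlowski and Froese to $O(2^n)$, which matches their lower bound for deterministic oracle algorithms up to a constant factor.
If $f-f(0)$ is superadditive (as for $f(x)=2^x$) or subadditive, the best known bounds were $O(n^4)$ and $O(n^5)$, respectively. We solve both cases in $O(n^\gamma)$ time for every $\gamma>2$ such that min-plus products of real $n\times n$ matrices take $O(n^\gamma)$ time. With recent min-plus algorithms, this is $O(n^{3-\varepsilon})$ for a constant $\varepsilon>0$.
Conversely, an oracle algorithm that handles all functions of either class finds the minimum weight of a triangle in an $n$-vertex graph at the price of one instance with $O(n)$ intervals.
We also show that, for one fixed $f$, the problem is W[1]-hard with respect to the maximum number of components of an exposed part.
\end{abstract}

\section{Introduction}

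This paper concerns the time needed to solve \fIO, a sequencing problem due to D\"urr et al.~\cite{durr}. When intervals are arranged in a sequence, the \emph{exposed part} of an interval consists of those of its points that belong to no earlier interval. A function $f\colon[0,\infty)\to\R$ turns the total length of each exposed part into a cost.

\begin{problem}[\fIO]\mbox{}\\
\textbf{Input:} A set $\I$ of $n$ non-empty real intervals of the form $[a,b)$.\\
\textbf{Task:} Find a sequence $(I_1,\dots,I_n)$ of $\I$ that minimizes $\sum_{j=1}^n f\bigl(|I_j\setminus\bigcup_{i<j}I_i|\bigr)$, and its cost.
\end{problem}

The problem comes from the reconstruction of protein backbones from interatomic distances. Each measured distance constrains a run of consecutive binary choices. Checking it requires trying all values of the choices that earlier checks have not fixed, which leads to $f(x)=2^x$. We refer to \cite{durr,souza} for details.

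D\"urr et al.~\cite{durr} proved NP-hardness for a particular $f$ and gave polynomial-time algorithms for restricted families of intervals. Pawlowski and Froese~\cite{pf} treated unrestricted families. Their dynamic program takes $O(n^3 2^n)$ time for every $f$. It takes $O(n^5)$ time if $f-f(0)$ is subadditive or superadditive, and the latter class contains $2^x$. They also showed that a deterministic algorithm for arbitrary $f$ needs $2^{n-1}$ queries if $f$ is given by an oracle. They asked for better polynomial running times, for conditional lower bounds in the polynomial cases, and whether the problem is fixed-parameter tractable in the maximum number of components of an exposed part. Souza, da Rocha, and Lavor~\cite{souza} have since solved the superadditive case with $O(n^4)$ operations and $O(n^3)$ cost evaluations. Their algorithm also handles certain interval-dependent costs, which we do not consider. To our knowledge, the subadditive bound has not been improved.

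\paragraph{Our Results.}
Table~\ref{tab:results} compares our bounds with the earlier ones. In Section~\ref{sec:arbitrary}, we solve the problem for arbitrary $f$ in $O(2^n)$ time and $O(n^2)$ space. The deterministic time complexity in the oracle model is therefore $\Theta(2^n)$.

Section~\ref{sec:poly} contains our main result. If $f-f(0)$ is subadditive or superadditive, then \fIO{} can be solved in $O(n^\gamma)$ time whenever $\gamma>2$ and min-plus matrix products can be computed in that time. Alman and Vassilevska Williams~\cite{avw} recently obtained $\gamma<3$ for polynomially bounded integers, and Chan et al.~\cite{chan} obtained it deterministically for reals. Hence both cases take truly subcubic time. We also give an elementary $O(n^3)$-time algorithm. Both algorithms evaluate $f$ only $O(n^2)$ times.

In Section~\ref{sec:hard}, we reduce the minimum-weight triangle problem on $N$ vertices to each of the two cases with $O(N)$ intervals. So a truly subcubic algorithm for either class necessarily gives one for minimum-weight triangles. The reductions also show that $O(n^2)$ evaluations are optimal. They choose $f$ depending on the graph, so they apply to algorithms for a whole class and not to a single function such as $2^x$. Section~\ref{sec:param} answers the parameterized question negatively, unless $\mathrm{FPT}=\mathrm{W}[1]$.

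\begin{table}[t]
\centering\small
\caption{Running times for arbitrary sets of $n$ intervals. Here $\gamma>2$ is any exponent achievable for the min-plus product. The lower bounds concern deterministic algorithms that handle every function of the class through an oracle.}
\label{tab:results}
\medskip
\begin{tabular}{llll}
\toprule
Cost function & Previous & New & Lower bound\\
\midrule
arbitrary & $O(n^32^n)$ \cite{pf} & $O(2^n)$ (Thm.~\ref{thm:general}) & $2^{n-1}$ \cite{pf}\\
$f-f(0)$ superadditive & $O(n^4)$ \cite{souza} & $O(n^\gamma)$ (Thm.~\ref{thm:main}) & \MT{} (Thm.~\ref{thm:lower})\\
$f-f(0)$ subadditive & $O(n^5)$ \cite{pf} & $O(n^\gamma)$ (Thm.~\ref{thm:main}) & \MT{} (Thm.~\ref{thm:lower})\\
\bottomrule
\end{tabular}
\end{table}

We take two ideas from Pawlowski and Froese: splitting a sequence at its last non-empty exposed part, and their description of the relevant exposed parts for the two classes. We write the resulting recurrence as a product of three matrices with a side condition on all four indices. The main step is to replace this condition by conditions on two indices each, without losing logarithmic factors. The products are then evaluated in the order of Valiant's parser~\cite{valiant}, which has been combined with min-plus products before, for instance for RNA folding~\cite{bgsv}.

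\section{Preliminaries}

We write $[N]=\{1,\dots,N\}$. A function $g\colon[0,\infty)\to\R$ is \emph{subadditive} if $g(x+y)\le g(x)+g(y)$ for all $x,y\ge0$, and \emph{superadditive} if $-g$ is subadditive. As in \cite{pf,souza}, arithmetic operations, comparisons, and evaluations of $f$ take unit time. A number takes unit space.

Let $g=f-f(0)$. Replacing $f$ by $g$ lowers the cost of every sequence by $nf(0)$. \emph{From now on all costs are measured with $g$}, so an interval with an empty exposed part is free. For $\J\subseteq\I$, let $C(\J)$ be the union of $\J$, and let $\opt(\J)$ be the minimum cost of a sequence of $\J$, with $\opt(\emptyset)=0$.

Let $p_0<\dots<p_m$ be the endpoints of the input intervals, so $m<2n$. We abbreviate $\iv{l,r}=[p_l,p_r)$, which is empty for $l\ge r$. The intervals $\iv{c,c+1}$ are the \emph{cells}. Every exposed part is a union of cells. Define
\[
\I[l,r]=\{I\in\I: I\subseteq\iv{l,r}\},\qquad U(l,r)=C(\I[l,r]),\qquad F(l,r)=\opt(\I[l,r]).
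\]
Our goal is $F(0,m)$. For $l\le r$, we call $\iv{l,r}$ \emph{covered} if $U(l,r)=\iv{l,r}$, and in this case we put $D(l,r)=F(l,r)$. All other entries of the matrix $D$, including those with $l>r$, are $\infty$. In particular, $D(l,l)=0$. The remaining values of $F$ are easy to obtain.

\begin{lemma}\label{lem:pre}
In $O(n^2)$ time we can compute, for all $l<r$, the length $|U(l,r)|$, whether $\iv{l,r}$ is covered, and, if it is not, an index $c$ with $l\le c<r$ and $F(l,r)=F(l,c)+F(c+1,r)$.
\end{lemma}
\begin{proof}
Let $c(l,r)$ be the largest $c\in\{l,\dots,r\}$ with $\iv{l,c}\subseteq U(l,r)$. Then $c(l,l)=l$. For $r>l$, we have $c(l,r)=r$ if some $\iv{a,r}\in\I$ satisfies $l\le a\le c(l,r-1)$, and $c(l,r)=c(l,r-1)$ otherwise. For fixed $l$, this rule inspects each input interval at most once.

The interval $\iv{l,r}$ is covered exactly if $c(l,r)=r$, and then $|U(l,r)|=p_r-p_l$. Otherwise, for $c=c(l,r)$, no member of $\I[l,r]$ meets $\iv{c,c+1}$. So both $F(l,r)$ and $|U(l,r)|$ are the sums of the corresponding values at $(l,c)$ and $(c+1,r)$.
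\end{proof}

The \emph{min-plus product} of matrices over $\R\cup\{\infty\}$ is $(A\star B)(l,r)=\min_x\{A(l,x)+B(x,r)\}$. It is associative and distributes over the entrywise minimum. Infinite entries cause no difficulty: if all finite entries have absolute value at most $\beta$, one can replace $\infty$ by $3\beta+1$ and read results above $2\beta$ as $\infty$.

\section{Arbitrary Cost Functions}\label{sec:arbitrary}

We group exposed parts by the smallest interval $\iv{s,t}$ that contains them. The best choice of the gaps of such a part does not depend on anything outside $\iv{s,t}$, so it needs to be found only once. For $s<t$, define
\begin{equation}\label{eq:W}
W(s,t)=\min_{\J\subseteq\I[s+1,t-1]}\bigl\{\opt(\J)+g(p_t-p_s-|C(\J)|)\bigr\},
\end{equation}
and let $W(s,t)=\infty$ for $s\ge t$. A quadruple $(l,s,t,r)$ is \emph{admissible} if there is an interval $\iv{a,b}\in\I$ with
\[
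l\le a\le s<t\le b\le r .
\]
The next lemma refines the decomposition in \cite[Lemma~1]{pf}. An empty minimum is $\infty$.

\begin{lemma}\label{lem:rec}
For all $l<r$,
\[
D(l,r)=\min\{D(l,s)+W(s,t)+D(t,r) : (l,s,t,r)\text{ is admissible}\}.
\]
\end{lemma}
\begin{proof}
Take an admissible quadruple with a finite term. Let $I\in\I$ witness admissibility, and let $\J$ attain $W(s,t)$. The families $\I[l,s]$, $\J$, and $\I[t,r]$ cover the disjoint sets $\iv{l,s}$, $C(\J)$, and $\iv{t,r}$. None of them contains $I$, because $p_s\in I$. Concatenate optimal sequences of the three families and append $I$, which exposes $\iv{s,t}\setminus C(\J)$. Now all of $\iv{l,r}$ is covered, and the rest of $\I[l,r]$ can be appended for free. This proves ``$\le$''.

For ``$\ge$'' we may assume that $\iv{l,r}$ is covered. In an optimal sequence of $\I[l,r]$, let $I$ be the last interval with a non-empty exposed part $E$. Let $\iv{s,t}$ be the smallest interval containing $E$. Then $I$ shows that $(l,s,t,r)$ is admissible. The intervals before $I$ cover exactly $\iv{l,r}\setminus E$. They avoid the cells $\iv{s,s+1}$ and $\iv{t-1,t}$, so each lies in $\iv{l,s}$, in $\iv{s+1,t-1}$, or in $\iv{t,r}$. These three groups do not affect each other's exposed parts.

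The first group covers $\iv{l,s}$, and it extends for free to a sequence of $\I[l,s]$. So it costs at least $D(l,s)$. Likewise, the third group costs at least $D(t,r)$. The second group $\J$ satisfies $E=\iv{s,t}\setminus C(\J)$, so $\J$ and $I$ together cost at least $W(s,t)$.
\end{proof}

Evaluating this recurrence term by term takes $O(n^4)$ time. Algorithm~\ref{alg:cubic} saves a factor of $n$ by minimizing over $s$ before it looks at $r$.

\begin{algorithm}[t]
\caption{Computing $D$ and $F$}\label{alg:cubic}
set $D$ to $0$ on the diagonal and to $\infty$ elsewhere\;
\For{$l=m-1,\dots,0$}{
  compute $W(l,t)$ for all $t>l$\label{line:W}\;
  \For{$t=l+1,\dots,m$}{
    compute the suffix minima $X(a)=\min_{a\le s<t}\{D(l,s)+W(s,t)\}$ for $a=t-1,\dots,l$\;
    $y\leftarrow\infty$\;
    \For{$r=t,\dots,m$}{
      \lForEach{$\iv{a,r}\in\I$ with $l\le a<t$}{$y\leftarrow\min\{y,X(a)\}$}
      $D(l,r)\leftarrow\min\{D(l,r),\,y+D(t,r)\}$\label{line:update}\;
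    }
  }
  compute $F(l,r)$ for $r=l+1,\dots,m$ from $D(l,r)$ or by Lemma~\ref{lem:pre}\;
}
\end{algorithm}

\begin{lemma}\label{lem:cubic}
Algorithm~\ref{alg:cubic} computes $D$ and $F$. Apart from Line~\ref{line:W}, it takes $O(n^3)$ time and $O(n^2)$ space and does not evaluate $g$.
\end{lemma}
\begin{proof}
In Line~\ref{line:update}, $y$ is the minimum of $D(l,s)+W(s,t)$ over all $s$ for which $(l,s,t,r)$ is admissible. So iteration $(l,t)$ accounts for all terms of Lemma~\ref{lem:rec} with these values of $l$ and $t$. It uses entries $D(t,r)$, whose row is finished, and entries $D(l,s)$ with $s<t$, which were last changed in iteration $(l,s)$ or earlier. Correctness follows by induction. Each of the $O(n^2)$ iterations takes $O(n)$ time.
\end{proof}

\begin{theorem}\label{thm:general}
For every $f$, \fIO{} can be solved in $O(2^n)$ time and $O(n^2)$ space, using only oracle access to $f$.
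\end{theorem}
\begin{proof}
It remains to implement Line~\ref{line:W}. Adding to $\J$ all input intervals inside $C(\J)$ does not increase $\opt(\J)$. After this addition, $\opt(\J)$ is the sum of the $D$-values of the components of $C(\J)$. Hence $W(s,t)$ is the minimum of
\[
\sum_{i=1}^k D(a_i,b_i)+g\Bigl(p_t-p_s-\sum_{i=1}^k(p_{b_i}-p_{a_i})\Bigr)
\]
over all \emph{chains} $s<a_1<b_1<\dots<a_k<b_k<t$ with $k\ge0$ in which every $\iv{a_i,b_i}$ is covered. This uses only rows of $D$ with index greater than $s$.

For fixed $s$, list the covered intervals $\iv{a,b}$ with $s<a<b$ by increasing $b$, in $O(n^2)$ time. For each $t$, enumerate the chains by depth-first search, building them from right to left. The possible extensions of a chain are the list entries with $b<a_1$ (with $b<t$ for the empty chain), and these form a prefix of the list. We maintain both sums during the search. Every search node is a different chain, so the time is constant per chain. The stack has size $O(n)$.

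Different chains have different unions, and each union is $C(\J)$ for some $\J\subseteq\I[s+1,t-1]$. So there are at most $2^{|\I[s+1,t-1]|}$ chains for $(s,t)$. Each of the points $p_0,\dots,p_s$ and $p_t,\dots,p_m$ is an endpoint of an input interval outside $\I[s+1,t-1]$. An interval has two endpoints, and therefore
\[
|\I[s+1,t-1]|\le n-\frac{s+1}2-\frac{m-t+1}2 .
\]
The number of chains over all pairs $(s,t)$ is thus at most $2^n\bigl(\sum_{i\ge1}2^{-i/2}\bigr)^2<6\cdot2^n$. The total time is $O(2^n+n^3)=O(2^n)$.

To find an optimal sequence, trace back through Lemmas~\ref{lem:pre} and~\ref{lem:rec}, and put all unused intervals at the end. Each use of Lemma~\ref{lem:rec} produces one non-empty exposed part. So there are at most $n$ uses, and their pairs $(s,t)$ are distinct. For each use we find $s$, $t$, and $I$ in polynomial time and repeat the enumeration for $(s,t)$ to find an optimal chain. This respects both bounds.
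\end{proof}

Every deterministic algorithm that finds an optimal sequence for arbitrary $f$ needs $2^{n-1}$ oracle queries in the worst case \cite[Theorem~15]{pf}. So Theorem~\ref{thm:general} is optimal up to a constant factor in this model.

\section{Polynomial-Time Solvable Cases}\label{sec:poly}

Throughout this section, $g=f-f(0)$ is subadditive or superadditive. We first derive a cubic bound and then reduce the problem to min-plus products.

\subsection{Cubic Time}

For both classes, the minimum in \eqref{eq:W} is attained by an extreme choice of $\J$. This is our version of the exchange arguments in \cite[Lemmas~6 and~10]{pf}.

\begin{lemma}\label{lem:W}
Let $s<t$. If $g$ is subadditive, then $W(s,t)=g(p_t-p_s)$. If $g$ is superadditive, then
\[
W(s,t)=F(s+1,t-1)+g\bigl(p_t-p_s-|U(s+1,t-1)|\bigr).
\]
\end{lemma}
\begin{proof}
The two values are the terms of \eqref{eq:W} for $\emptyset$ and for $\I[s+1,t-1]$. We compare them with the term for an arbitrary $\J$.

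Let $g$ be subadditive. The exposed lengths in a sequence of $\J$ sum to $|C(\J)|$, so $\opt(\J)\ge g(|C(\J)|)$. Hence the term for $\J$ is at least $g(p_t-p_s)$.

Let $g$ be superadditive, and put $u=|U(s+1,t-1)|$. Extend an optimal sequence of $\J$ to a sequence of $\I[s+1,t-1]$. The new exposed lengths sum to $u-|C(\J)|$, so $F(s+1,t-1)\le\opt(\J)+g(u-|C(\J)|)$. Add $g(p_t-p_s-u)$ to both sides and apply superadditivity once more.
\end{proof}

\begin{corollary}\label{cor:cubic}
If $f-f(0)$ is subadditive or superadditive, then \fIO{} can be solved in $O(n^3)$ time and $O(n^2)$ space with $O(n^2)$ evaluations of $f$.
\end{corollary}
\begin{proof}
Use Lemma~\ref{lem:W} in Line~\ref{line:W} of Algorithm~\ref{alg:cubic}. Record the minimizers to recover a sequence.
\end{proof}

\subsection{Reduction to Min-Plus Products}

Without the admissibility condition, Lemma~\ref{lem:rec} would say that $D=D\star W\star D$ above the diagonal. The condition asks whether the rectangle $\{l,\dots,s\}\times\{t,\dots,r\}$ contains a point $(a,b)$ with $\iv{a,b}\in\I$. We cut both sides of this rectangle at dyadic midpoints, as is common in range searching. Once the two scales are fixed, each of the four pieces depends on only two indices.

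Add dummy points to the right of $p_m$ so that the indices are $0,\dots,2^d-1$, where $2^d<4n$. The proofs of Lemmas~\ref{lem:pre}, \ref{lem:rec}, and~\ref{lem:W} do not require every $p_i$ to be an endpoint, so these lemmas still hold. An \emph{$i$-block} is a set $\{q2^i,\dots,(q+1)2^i-1\}$ with $q$ an integer. The \emph{level} of a pair $x\le y$ is the least $i$ such that $x$ and $y$ lie in the same $i$-block.

Put $N_0(x)=\{x\}$. For $i\ge1$, let $z$ be the first index in the right half of the $i$-block of $x$, and put
\[
N_i(x)=\begin{cases}\{x,\dots,z-1\}&\text{if }x<z,\\ \{z,\dots,x\}&\text{if }x\ge z.\end{cases}
\]
Then
\begin{equation}\label{eq:split}
\{x,\dots,y\}=N_i(x)\cup N_i(y)\qquad\text{whenever $(x,y)$ has level $i$.}
\end{equation}
Call $(x,y)$ \emph{$(i,j)$-marked} if some $\iv{a,b}\in\I$ has $a\in N_i(x)$ and $b\in N_j(y)$. Two-dimensional prefix sums, computed in $O(n^2)$ time, let us test this in constant time. For a matrix $X$, let $\mu_{ij}(X)$ agree with $X$ on the $(i,j)$-marked pairs and be $\infty$ elsewhere. Let $D_i$ agree with $D$ on the pairs of level $i$ and be $\infty$ elsewhere. Note that $D_0$ is the identity for $\star$. Finally, define
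\begin{align*}
\Phi_{ij}(X)&=\min\{D_i\star\mu_{ij}(X),\ \mu_{ij}(D_i\star X)\},\\
\Psi_{ij}(X)&=\min\{\mu_{ij}(X)\star D_j,\ \mu_{ij}(X\star D_j)\}.
\end{align*}

\begin{lemma}\label{lem:matrix}
Above the diagonal, $D$ is the entrywise minimum, over $k=0,\dots,d$, of the matrices
\begin{equation}\label{eq:four}
\begin{gathered}
\Bigl(\min_{i\le k}\Phi_{ik}(W)\Bigr)\star D_k,\qquad \min_{i\le k}\Phi_{ik}(W\star D_k),\\
D_k\star\Bigl(\min_{j\le k}\Psi_{kj}(W)\Bigr),\qquad \min_{j\le k}\Psi_{kj}(D_k\star W).
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
Let $l\le s<t\le r$, let $(l,s)$ have level $i$, and let $(t,r)$ have level $j$. By \eqref{eq:split}, the quadruple is admissible exactly if at least one of $(s,t)$, $(l,t)$, $(s,r)$, $(l,r)$ is $(i,j)$-marked. Minimizing $D(l,s)+W(s,t)+D(t,r)$ over $s$ and $t$ with these levels, under each of the four conditions in turn, gives the $(l,r)$-entries of
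\[
D_i\star\mu_{ij}(W)\star D_j,\quad \mu_{ij}(D_i\star W)\star D_j,\quad D_i\star\mu_{ij}(W\star D_j),\quad \mu_{ij}(D_i\star W\star D_j).
\]
Let $Y_{ij}$ be the minimum of these four matrices. By Lemma~\ref{lem:rec}, $D=\min_{i,j}Y_{ij}$ above the diagonal. Pairing the four matrices in two ways gives
\[
Y_{ij}=\min\{\Phi_{ij}(W)\star D_j,\ \Phi_{ij}(W\star D_j)\}=\min\{D_i\star\Psi_{ij}(W),\ \Psi_{ij}(D_i\star W)\}.
\]
Use the first form for $i\le j$ and the second for $j\le i$, and collect the terms with $\max\{i,j\}=k$.
\end{proof}

The purpose of this grouping is that few products involve a matrix $D_i$ of high level. Compute $W\star D_k$ and $D_k\star W$ once for each $k$. Every product in \eqref{eq:four} has some $D_i$ as one of its two factors, and we call $i$ the \emph{level of the product}. There are four products of level $i$ outside the operators $\Phi$ and $\Psi$, and eight inside them for each $k\ge i$. Thus
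\begin{equation}\label{eq:count}
\text{there are at most $12(d-i+1)$ products of level $i$.}
\end{equation}

\begin{theorem}\label{thm:main}
Let $\gamma>2$, and suppose that the min-plus product of two real $k\times k$ matrices can be computed in $O(k^\gamma)$ time. If $f-f(0)$ is subadditive or superadditive, then \fIO{} can be solved in $O(n^\gamma)$ time with $O(n^2)$ evaluations of $f$.
\end{theorem}
\begin{proof}
We store $D$, $F$, $W$, the $D_i$, and all $O(d^2)$ subexpressions of \eqref{eq:four}. Products of level $0$ are multiplications by the identity and are omitted. In every other product $A\star B$, both factors are $\infty$ on and below the diagonal. Its $(l,r)$-entry is therefore the minimum of $A(l,x)+B(x,r)$ over the \emph{middle indices} $x$ with $l<x<r$. We keep a running minimum for each entry of each product, initially $\infty$.

\emph{Finishing a pair.} A pair $l<r$ is \emph{finished} once its entries in all stored matrices are known. Suppose that all other pairs $l'<r'$ within $\{l,\dots,r\}$ are finished, and that the running minima at $(l,r)$ include all middle indices. Then we can finish $(l,r)$ in $O(d^2)$ time. First, Lemma~\ref{lem:W} gives $W(l,r)$ with one evaluation of $g$. Next, the $(l,r)$-entries of all subexpressions follow from those of $W$ and of the products, by testing marks and taking minima. Lemma~\ref{lem:matrix} then gives $D(l,r)$ and the $D_i(l,r)$. Finally, $F(l,r)$ equals $D(l,r)$ or is given by Lemma~\ref{lem:pre}.

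\emph{Order of evaluation.} We use Valiant's recursion~\cite{valiant} in the form given by Okhotin~\cite{okhotin}. The procedure $\textsc{Complete}(P,Q)$ takes two $e$-blocks, with $P$ to the left of $Q$, and finishes all pairs in $P\times Q$. It has two preconditions.
\begin{enumerate}
\item[(i)] All pairs $l<r$ within $\{\min P,\dots,\max Q\}$ that are not in $P\times Q$ are finished.
\item[(ii)] The running minima on $P\times Q$ include all middle indices $x$ with $\max P<x<\min Q$.
\end{enumerate}
For $e=0$, it finishes the single pair as above. For $e\ge1$, let $P_1,P_2$ and $Q_1,Q_2$ be the halves of the blocks, from left to right. The procedure calls itself on
\[
(P',Q')=(P_2,Q_1),\ (P_1,Q_1),\ (P_2,Q_2),\ (P_1,Q_2),
\]
in this order, which ensures (i) for each call. The middle indices missing for (ii) are, respectively, none, those in $P_2$, those in $Q_1$, and those in $P_2$ and $Q_1$. Just before a call, for each missing block $X$ and each product $A\star B$, we multiply the submatrices $A[P',X]$ and $B[X,Q']$ and update the running minima on $P'\times Q'$. Both submatrices are known by (i) for that call.

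The main program runs through $e=0,\dots,d-1$ and calls \textsc{Complete} on the two halves of every $(e+1)$-block. Here (i) holds by induction on $e$, and (ii) is vacuous. In the end all pairs are finished.

\emph{Running time.} Each pair is finished once, which takes $O(n^2\log^2n)=O(n^\gamma)$ time in total. There are at most $4^{d-e}$ calls on $e$-blocks. For each product, such a call makes four multiplications of size $2^{e-1}$. Every submatrix involved has its rows and columns in two distinct $(e-1)$-blocks, so all its pairs have level at least $e$. If $i<e$, such a submatrix of $D_i$ is entirely $\infty$. We may therefore skip all products of level $i<e$. A product of level $i$ then costs
\[
O\Bigl(\sum_{e=1}^{i}4^{d-e}\,2^{\gamma e}\Bigr)=O\bigl(4^d\,2^{(\gamma-2)i}\bigr)=O\bigl(2^{\gamma d}\,2^{-(\gamma-2)(d-i)}\bigr)
\]
over the whole computation. By \eqref{eq:count}, all products together cost
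\[
O\Bigl(2^{\gamma d}\sum_{q\ge0}(q+1)\,2^{-(\gamma-2)q}\Bigr)=O(n^\gamma).
\]

\emph{Recovering a sequence.} Given a finite entry $D(l,r)$ with $l<r$, descend through the stored subexpressions. At a minimum, choose an operand that attains it. At a product, scan for a middle index that attains it. The descent meets at most two products and yields an optimal admissible quadruple. A scan of $\I$ yields its witness. This takes $O(n)$ time. As in Theorem~\ref{thm:general}, it is needed at most $n$ times. Each value of $F$ that we meet splits into values of $D$ in $O(n)$ time by Lemma~\ref{lem:pre}. So the traceback takes $O(n^2)$ time.
\end{proof}

A min-plus product is an all-pairs shortest paths computation in a graph with three layers. For $k$-vertex graphs, this problem can be solved deterministically in $O(k^{2.9995})$ time for polynomially bounded integer weights~\cite{avw}, and in $O(k^{3-\varepsilon})$ time for some constant $\varepsilon>0$ for real weights \cite[Section~4]{chan}. Every finite matrix entry in the proof above is a sum of $O(n)$ values of $g$ at lengths of unions of cells. We obtain the following.

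\begin{corollary}\label{cor:subcubic}
There is a constant $\varepsilon>0$ such that \fIO{} can be solved deterministically in $O(n^{3-\varepsilon})$ time whenever $f-f(0)$ is subadditive or superadditive, and in particular for $f(x)=2^x$. If, in addition, $f$ takes integer values of absolute value $n^{O(1)}$ at $0$ and at the lengths of all unions of cells, then $O(n^{2.9995})$ time suffices.
\end{corollary}

\section{Hardness Results}\label{sec:hard}

We now show that both classes of cost functions can express the following problem, which is the minimum-weight triangle problem in tripartite form.

\begin{problem}[\MT]\mbox{}\\
\textbf{Input:} An integer $B\ge1$ and three $N\times N$ matrices $M_1,M_2,M_3$ over $\{0,\dots,B\}$.\\
\textbf{Task:} Compute $\tau=\min_{i,j,k\in[N]}\{M_1(i,j)+M_2(j,k)+M_3(k,i)\}$.
\end{problem}

Both reductions have the following properties, which can be read off from the constructions. The intervals depend only on $N$ and have integer endpoints of size $N^{O(1)}$. The cost function $g$ has $g(0)=0$ and takes integer values bounded by a polynomial in $N$ and $B$. Each value of $g$ can be computed from at most one matrix entry with a constant number of arithmetic operations and roundings.

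\subsection{Subadditive Cost Functions}

Here we make odd lengths expensive. An interval with an odd endpoint must then wait until this endpoint is covered, which lets us prescribe the order.

\begin{lemma}\label{lem:hardsub}
For every instance of \MT, there are a set $\I$ of $4N+2$ intervals and a subadditive $g$ as above with $\opt(\I)=\kappa+\tau$, where $\kappa$ is an explicit function of $N$ and $B$.
\end{lemma}
\begin{proof}
Let $c_z=1$ for odd $z$ and $c_z=N$ for even $z$. For $z\in\{0,\dots,6\}$ and $t\in[N]$, put
\[
a^z_t=2\bigl(z^2N^2+c_z(t-1)\bigr),\qquad q_z=a^z_1-1 .
\]
The $a^z_t$ are even and the $q_z$ are odd. The intervals are $X=[0,q_5-2)$, $Y=[q_5,a^6_1)$, and, for $t\in[N]$,
\[
J^1_t=[a^1_t,q_3),\qquad J^2_t=[a^2_t,q_4),\qquad J^3_t=[a^3_t,a^4_t),\qquad J^4_t=[a^1_t+1,a^5_t).
\]
We say that $J^z_t$ has \emph{type} $z$.

For $0\le z\le5$, the difference $a^{z+1}_u-a^z_t$ lies strictly between $4zN^2$ and $4(z+1)N^2$. It therefore determines $z$, and then $t$ and $u$ by division with remainder. Let $\Delta=3B+1$ and $K=\Delta(N+1)$. Set $g(a^{z+1}_u-a^z_t)=K+w_z(t,u)$, where
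\[
w_0(t,u)=\Delta(N-u),\quad w_1=M_1,\quad w_2=M_2,\quad w_3=0,\quad w_4=M_3,\quad w_5(t,u)=\Delta t .
\]
Set $g(x)=K$ for all other positive even integers and $g(x)=7K$ for all remaining $x>0$. On positive even integers, $g$ lies in $[K,2K]$. So $g(x+y)\le g(x)+g(y)$ if $x$ and $y$ are both positive even integers. For all other $x,y>0$, the right side is at least $7K=\max g$. Thus $g$ is subadditive.

For $i,j,k,t\in[N]$ with $i\le t$, consider a sequence that begins with $J^3_k,J^2_j,J^1_i,J^4_t,X,Y$. Its non-empty exposed parts are the six intervals between consecutive points of
\[
0=a^0_1<a^1_i<a^2_j<a^3_k<a^4_k<a^5_t<a^6_1 .
\]
With $\kappa=6K+\Delta N$, its cost is
\begin{equation}\label{eq:subcost}
\kappa+\Delta(t-i)+M_1(i,j)+M_2(j,k)+M_3(k,t).
\end{equation}
Since $\Delta>3B$, the minimum of \eqref{eq:subcost} has $t=i$ and equals $\kappa+\tau<7K$.

Conversely, take a sequence of cost less than $7K$. All its exposed lengths are even, and at most six are positive. We claim that the components of the union of any prefix have even endpoints. Indeed, each input interval has at most one odd endpoint. So the first prefix violating the claim would have exactly one odd endpoint, and hence odd total length. Consequently, if an interval has an odd endpoint, then the unit segment just outside this endpoint lies in an earlier interval. We apply this rule repeatedly.
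\begin{itemize}
\item The segments $[q_5-2,q_5-1)$ and $[q_5-1,q_5)$ lie only in intervals of type 4. So the first interval $J^4_t$ of type 4 precedes $X$ and $Y$.
\item Apart from $X$ and intervals of type 4, only the $J^1_i$ with $i\le t$ contain $[a^1_t,a^1_t+1)$. So one of them precedes $J^4_t$.
\item Apart from $X$ and intervals of type 4, only type 2 contains $[q_3,q_3+1)$, and only type 3 contains $[q_4,q_4+1)$. So the first interval of type 1 is preceded by one of type 2, and the first of type 2 by one of type 3.
\end{itemize}
Hence the first intervals of the four types appear in an order $J^3_k,J^2_j,J^1_i,J^4_t$, and $X$ and $Y$ come later. These six intervals expose the points $a^3_k$, $a^2_j$, $a^1_i$, $q_5$, $0$, and $a^6_1-1$, respectively. All other exposed parts are therefore empty, and deleting their intervals changes no exposed part. After the deletion, the second item gives $i\le t$. Since $X$ and $Y$ are disjoint, their order is irrelevant, and the cost is \eqref{eq:subcost}.
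\end{proof}

\subsection{Superadditive Cost Functions}

Splitting an exposed part never increases a superadditive cost, so we cannot limit the number of parts as before. Instead, we use gadgets in which one of $N$ special cells earns a large bonus for being exposed alone.

\begin{lemma}\label{lem:hardsuper}
For every instance of \MT, there are a set $\I$ of $18N+3$ intervals and a superadditive $g$ as above with $\opt(\I)=\kappa+\tau$, where $\kappa$ is an explicit function of $N$ and $B$.
\end{lemma}
\begin{proof}
\emph{The intervals.} We place six \emph{zones} $Z_z$ and three \emph{bridges} $G_b$ side by side in the order
\[
Z_0,\ Z_1,\ G_1,\ Z_2,\ G_2,\ Z_3,\ G_3,\ Z_4,\ Z_5 .
\]
From left to right, $Z_z$ consists of \emph{triples} $T^z_1,\dots,T^z_N$, and $T^z_t$ consists of the cells $u^z_t,c^z_t,v^z_t$. We call $c^z_t$ a \emph{center}. From left to right, $G_b$ consists of the cells
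\[
y^b_N,\dots,y^b_1,\ o^b,\ x^b_N,\dots,x^b_1 .
\]
The input intervals are the triples, the bridges, and two \emph{arms} for each center $c^z_t$. The arm $L^z_t$ has last cell $u^z_t$, and the arm $R^z_t$ has first cell $v^z_t$. Their other ends are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
$z$ & $L^z_t$ starts at the & $R^z_t$ ends at the\\
\midrule
$0$ & left end of $Z_0$ & left end of $T^5_t$\\
$1$ & right end of $T^0_t$ & right end of $y^1_t$\\
$2,3$ & left end of $x^{z-1}_t$ & right end of $y^z_t$\\
$4$ & left end of $x^3_t$ & left end of $T^5_t$\\
$5$ & left end of $Z_0$ & right end of $Z_5$\\
\bottomrule
\end{tabular}
\end{center}
The two arms of a center together contain the rest of its zone. They are the only intervals with an endpoint in the interior of its triple.

Let $S=229N^2$. The cells have lengths
\[
|c^z_t|=6N+zN+t,\quad |u^z_t|=|v^z_t|=13N,\quad |x^b_t|=S,\quad |y^b_t|=NS,\quad |o^b|=bN^2S .
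\]
The total length $\ell$ of the zones is at most $6N\cdot38N<S$. So an exposed part has length at least $S$ exactly if it contains a bridge cell. We call such a part \emph{long}. The lengths of the centers are the integers in $(6N,12N]$, and every other non-empty union of cells is longer than $12N$. Let $E_b(i,j)$ be the part of $G_b$ from $y^b_i$ to $x^b_j$, inclusive. Its length is $S(bN^2+iN+N+1-j)$, which exceeds $NS$ and determines $(b,i,j)$.

\emph{The cost function.} We put $g=-\rho$ and maximize the total \emph{reward} $\rho$. Let $K=3B+1$, $A=33KN$, and $(\lambda_0,\dots,\lambda_5)=(-2,1,0,0,-1,2)$. Set $\rho(0)=0$. Set $\rho(x)=AS$ if $0<x\le6N$ or $x$ is not an integer. For integers $x>6N$, set
\[
\rho(x)=\begin{cases}
Ax+(A-2K\lambda_zt)&\text{if }x=|c^z_t|,\\
Ax&\text{if }12N<x<S,\\
K-M_b(i,j)&\text{if }x=|E_b(i,j)|,\\
K&\text{for all other }x\ge S.
\end{cases}
\]
We call $A-2K\lambda_zt$ the \emph{bonus} of $c^z_t$. It is positive and at most $A+4KN$.

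All values of $\rho$ at positive arguments lie in $[K-B,AS]$. To check that $\rho$ is subadditive, we may therefore assume that $x$ and $y$ are integers greater than $6N$. If $x+y<S$, then $\rho(x+y)=Ax+Ay\le\rho(x)+\rho(y)$. Otherwise $\rho(x+y)\le K\le2(K-B)\le\rho(x)+\rho(y)$. Thus $g$ is superadditive. We show that the maximum reward is $R_0-\tau$, where
\[
R_0=A\ell+6A+3NK .
\]
The lemma then follows with $\kappa=-R_0$.

\emph{From a triangle to a sequence.} Let $(i,j,k)$ attain $\tau$, and put $(\pi_0,\dots,\pi_5)=(i,i,j,k,i,i)$. Begin the sequence as follows.
\begin{enumerate}
\item Take all triples $T^z_t$ with $t\ne\pi_z$.
\item For $b=1,2,3$, take $R^b_N,\dots,R^b_{\pi_b+1}$, then $L^{b+1}_1,\dots,L^{b+1}_{\pi_{b+1}-1}$, and then $G_b$. Each of these arms exposes one cell $y^b_t$ or $x^b_t$, and $G_b$ exposes $E_b(\pi_b,\pi_{b+1})$.
\item For $z=1,2,3,4,0,5$, in this order, take $L^z_{\pi_z}$, $R^z_{\pi_z}$, and $T^z_{\pi_z}$. They expose the single cells $u^z_{\pi_z}$, $v^z_{\pi_z}$, and $c^z_{\pi_z}$.
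\end{enumerate}
Now everything is covered. No long part contains a zone cell, and the six bonuses sum to $6A$. There are $\sum_b(N-\pi_b+\pi_{b+1})=3N$ long parts. So the reward is $R_0-\tau$, which exceeds $R_0-K$.

\emph{From a sequence to a triangle.} Take any sequence with reward greater than $R_0-K$. Call a center \emph{selected} if it forms an exposed part by itself. An interval that contains $c^z_t$ contains all of $T^z_t$. So if $c^z_t$ is selected, then $u^z_t$ and $v^z_t$ were exposed earlier by intervals that avoid $c^z_t$. These can only be its arms. For every selected center $c^z_t$, we thus have:
\begin{equation}\label{eq:arms}
\text{$L^z_t$ exposes $u^z_t$, $R^z_t$ exposes $v^z_t$, and both precede every interval containing $c^z_t$.}
\end{equation}
Here and below, an interval may expose further cells besides those named. It follows that
\begin{equation}\label{eq:conflict}
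\text{two selected centers cannot each lie in an arm of the other.}
\end{equation}
In particular, each zone has at most one selected center.

There are $6N+3\le9N$ bridge cells, so the long parts earn at most $9KN$. If at most five centers were selected, the reward would be at most $A\ell+5(A+4KN)+9KN$. If a long part contained a zone cell, it would be at most $A(\ell-1)+6(A+4KN)+9KN$. Both bounds are at most $A\ell+6A\le R_0-K$. Hence each zone $Z_z$ has exactly one selected center $c^z_{\pi_z}$, and no long part contains a zone cell. We drop the subscript $\pi_z$ from the selected centers and their arms.

Since $R^0$ contains $c^1$, \eqref{eq:conflict} shows that $L^1$ avoids $c^0$, that is, $\pi_0\le\pi_1$. Since $L^5$ contains $c^0$ and $c^4$, both $R^0$ and $R^4$ avoid $c^5$, that is, $\pi_0\le\pi_5$ and $\pi_4\le\pi_5$. Therefore
\[
\delta:=\sum_z\lambda_z\pi_z=(\pi_1-\pi_0)+(\pi_5-\pi_0)+(\pi_5-\pi_4)
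\]
is a sum of three non-negative integers, and $\pi_4-\pi_1\le\pi_5-\pi_0\le\delta$.

Fix a bridge $G_b$, and write $i=\pi_b$ and $j=\pi_{b+1}$. The other intervals that contain one of $y^b_i,\dots,y^b_1,o^b$ are the $R^b_t$ with $t\le i$, the $R^0_t$, and the $L^5_t$. Each of them equals $R^b$ or contains $c^b$. By \eqref{eq:arms}, none of them precedes $R^b$. The arm $R^b$ exposes a zone cell, so it does not expose $y^b_i$. Hence $G_b$ precedes $R^b$ and exposes all of $y^b_i,\dots,y^b_1,o^b$. The same argument with $L^{b+1}$ and the $L^{b+1}_t$ with $t\ge j$ shows that $G_b$ exposes $x^b_N,\dots,x^b_j$. So the exposed part of $G_b$ contains $E_b(i,j)$, and $G_b$ has only $(N-i)+(j-1)$ further cells.

Summing over $b$, there are at most $3N+\pi_4-\pi_1\le3N+\delta$ long parts. The reward is thus at most
\[
A\ell+6A-2K\delta+K(3N+\delta)=R_0-K\delta .
\]
This forces $\delta=0$, and so $\pi_4=\pi_1$. There must also be exactly $3N$ long parts, since otherwise the reward is at most $R_0-K$. Then each of the further bridge cells forms its own part, and $G_b$ exposes exactly $E_b(\pi_b,\pi_{b+1})$. The reward is
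\[
R_0-M_1(\pi_1,\pi_2)-M_2(\pi_2,\pi_3)-M_3(\pi_3,\pi_1)\le R_0-\tau.\qedhere
\]
\end{proof}

\subsection{Running Time Lower Bounds}

\begin{theorem}\label{thm:lower}
Consider a deterministic algorithm with oracle access to $f$ that computes the optimal cost whenever $f-f(0)$ is subadditive, or whenever $f-f(0)$ is superadditive.
\begin{enumerate}
\item If it takes $T(n)$ time on at most $n$ intervals, then \MT{} can be solved in $O(N+T(18N+3))$ time.
\item It makes $\Omega(n^2)$ queries in the worst case on at most $n$ intervals.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, build the intervals of Lemma~\ref{lem:hardsub} or~\ref{lem:hardsuper} and answer each query from the matrices in constant time. For the second, let $B=1$ and let all entries be $1$, so that $\tau=3$. If there are fewer than $3N^2$ queries, then some entry is never read. Changing it to $0$ changes the optimal cost, but changes neither the intervals nor any answer.
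\end{proof}

So the number of evaluations in Theorem~\ref{thm:main} is optimal. For either class, the best exponent of the running time lies between those of \MT{} and of the real min-plus product. For polynomially bounded integer weights, Vassilevska Williams and Williams~\cite{vww} showed how to turn a truly subcubic algorithm for detecting a negative triangle into one for all-pairs shortest paths. Hence any truly subcubic algorithm for either class yields a truly subcubic shortest-paths algorithm for such weights.

\section{Parameterized Complexity}\label{sec:param}

Pawlowski and Froese~\cite{pf} consider two parameters. The first is the largest number $s_\I$ of input intervals properly contained in one input interval. In Theorem~\ref{thm:general}, the entry $W(s,t)$ is needed only if $\iv{s,t}$ lies in an input interval, and then there are at most $2^{s_\I}$ chains. So our algorithm runs in $O(n^3+n^22^{s_\I})$ time if it skips all other pairs.

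The second parameter is the largest number $\alpha_\I$ of components of an exposed part in any sequence. They obtain polynomial time for constant $\alpha_\I$ and leave fixed-parameter tractability open. We adapt their NP-hardness reduction, using one of their cost functions and replacing each small interval by a nested family.

\begin{theorem}
For $f(x)=\min\{0,|x-2|-1\}$ and rational endpoints, deciding whether the optimal cost is at most $-1$ is \textup{W[1]}-hard with respect to $\alpha_\I$.
\end{theorem}
\begin{proof}
We reduce from the W[1]-hard problem of finding a clique of size $h\ge2$ in a simple graph with vertex set $[\nu]$~\cite{df}. The first step is a standard encoding by numbers. We use base $2\nu$ with one digit for each ordered pair of distinct elements of $[h]$. For each $i\in[h]$, form a set with one number per vertex $v$, having digit $v$ at all positions $(i,\cdot)$. For each $i<j$, form a set with one number per ordered pair $(u,v)$ of adjacent vertices, having digit $\nu-u$ at $(i,j)$ and digit $\nu-v$ at $(j,i)$. All other digits are $0$. Call these sets $A_1,\dots,A_k$, where $k=h+\binom h2$, and let $T$ have all digits equal to $\nu$. Adding one number from each set produces no carry. So the sum can equal $T$ exactly if the clique exists.

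Let $M$ be one more than the sum of all these numbers. For each $q\in[k]$ and $a\in A_q$, create an interval that starts at $(q-1)/k$ and has length $(a+M)/(2kM)<1/k$. These intervals form $k$ disjoint nested families in $[0,1)$. Add $I_0=[0,\,2+(T+kM)/(2kM))$. Then $\alpha_\I\le k+1$.

All intervals except $I_0$ cost $0$. The interval $I_0$ costs at least $-1$, with equality exactly if its exposed length is $2$. Let $Q\subseteq[k]$ index the families with a member before $I_0$, and let $a_q\in A_q$ correspond to the longest such member. The exposed length is $2$ exactly if $\sum_{q\in Q}(a_q+M)=T+kM$. By the choice of $M$, this means $Q=[k]$ and $\sum_qa_q=T$. Every choice of the $a_q$ arises from some sequence.
\end{proof}

\section{Conclusion}

With oracle access to an arbitrary cost function, the deterministic time complexity of interval ordering is $\Theta(2^n)$. If $f-f(0)$ is subadditive or superadditive, then $\Theta(n^2)$ evaluations are necessary and sufficient for the class. The running time is truly subcubic, and its exponent lies between those of \MT{} and the min-plus product.

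The cost functions in our triangle reductions are far from convex. It remains open whether convex functions, or just $f(x)=2^x$, admit a nearly quadratic algorithm. Another question is whether our approach extends to the interval-dependent costs of Souza et al.~\cite{souza}. There the cost of an exposed part depends on the interval that exposes it, so a single matrix $W$ no longer describes it.

\end{document}
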